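# On the Exponent of Polyhedral Separability

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fixed $k,d\ge2$ and $\varepsilon>0$, it takes $O(n^{kd/2+\varepsilon})$ operations to decide whether two sets with $n$ points in $R^d$ can be separated by $k$ hyperplanes. The same bound holds for finding $k$ hyperplanes that misclassify the least total weight. This is essentially the square root of the number of candidate solutions. For convex or unrestricted separation, the exponent of the weighted problem is at least $\rho k(d-4)/2$, where $\rho\le1$ is the exponent of the minimum-weight clique problem relative to exhaustive search. Under the exponential time hypothesis, the exponent of the corresponding decision problem is $\Omega(kd)$ for $d\ge9$.

## 1. Introduction

Let $P$ and $Q$ be disjoint sets of integer points in $R^d$, with $n$ points in all. Fix a nonempty family $\Phi$ of boolean functions of $k$ variables. A *classifier* consists of a function $\varphi\in\Phi$ and $k$ nonconstant affine functions $g_1,\dots,g_k$, none of which vanishes at an input point. It *accepts* $z$ if $\varphi$ is true on the truth values of $g_1(z)>0,\dots,g_k(z)>0$. It *errs* at a rejected point of $P$ and at an accepted point of $Q$. The first of the following problems is due to Megiddo [15].

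**Problem ($k$-Polyhedral Separability).** Given $P$ and $Q$, decide whether some classifier makes no error.

**Problem (Optimal $k$-Polyhedral Separation).** Given also a positive integer weight for each point, find a classifier whose errors have the least total weight.

If $\Phi$ contains only the conjunction, the classifiers are convex polyhedra. If it contains all functions, we have the unrestricted version, in which the formula is not given. Other families give decision trees with $k$ linear tests, and threshold networks in which $k$ units read the input.

Megiddo proved that separability is NP-complete when either $k$ or $d$ varies, and polynomial when both are fixed. His algorithm enumerates $O(n^d)$ candidates for each hyperplane and takes $n^{kd+O(1)}$ time. The same enumeration underlies exact training of threshold networks [13]. In the decision problem the last hyperplane can be found by linear programming, which lowers the exponent to $(k-1)d+1$. We know of no earlier general algorithm that lowers the coefficient of $kd$, although convex separability in the plane is much easier [10].

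The known lower bounds treat one parameter at a time. Separation by two hyperplanes is W[1]-hard with respect to $d$ [11], and [16] gives conditional lower bounds for optimizing a single hyperplane. Under the exponential time hypothesis, separation by $k$ lines requires exponent $\Omega(k/\log k)$ [3], and covering points in $R^4$ by $k$ halfspaces from a given list requires exponent $\Omega(k)$ [5].

Our lower bounds are stated in terms of the following problem.

**Problem (Minimum-Weight $K$-Clique).** Given functions $\kappa_{uv}:\{0,\dots,B-1\}^2\to\{0,\dots,U\}$ for $1\le u<v\le K$, minimize $\sum_{u<v}\kappa_{uv}(x_u,x_v)$.

Let $\rho$ be the infimum of $a/K$ over all $a,K\ge2$ for which this problem can be solved in time $B^a(\log BU)^{O(1)}$. Define $\rho_1$ likewise for clique detection, where $U=1$ and we ask whether the minimum is zero. Exhaustive search gives $\rho_1\le\rho\le1$. Also, $\rho_1\le\omega/3$, where $\omega$ is the exponent of matrix multiplication [17]. The exponential time hypothesis [12] implies $\rho_1>0$: split the vertices of a graph into $K$ groups and let $x_u$ range over the 3-colorings of the $u$th group. The weighted clique hypothesis of [1], [2] would give $\rho=1$, but we do not assume it.

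For fixed $k$, $d$ and $\Phi$, call $c\ge1$ an *exponent* of a separation problem if the problem can be solved in time $n^cL^{O(1)}$, where $L$ is the largest bit length of an input number. We prove the following for all $k\ge2$.

1. For $d\ge2$, every $\Phi$ and every $\varepsilon>0$, both separation problems have exponent $kd/2+\varepsilon$ (Proposition 3).
2. If $d\ge5$ and $\Phi$ contains the conjunction, every exponent of optimal separation is at least $\rho k(d-4)/2$. With unit weights it is at least $\rho_1k(d-4)/2$ (Proposition 6).
3. If $d\ge9$ and $\Phi$ contains the conjunction, every exponent of separability is at least $\rho_1\lfloor k/2\rfloor(d-8)/2$ (Proposition 7).

Thus, for such $\Phi$ and growing $d$, the best coefficient of $kd$ for optimal separation lies between $\rho/2$ and $1/2$. Any improvement on $1/2$ gives a proportional improvement on the exponent of exhaustive search for weighted cliques. For the decision problem we do not determine the coefficient, and the lower bounds say little in small dimensions.

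The algorithm borrows two ideas from Klee's measure problem. One is to cut space until every object depends on a single variable, due to Overmars and Yap [18]. The other is to simplify the instance between cuts, due to Chan [7]. Here each variable is a whole hyperplane.

Reductions from cliques to problems about boxes appear in [6] and [2]. They do not transfer directly, since a point presents the same linear form to every hyperplane and so cannot compare arbitrary coefficients of two of them. We overcome this with the Chinese remainder theorem.

## 2. Separation in the Square Root of the Enumeration Time

A hyperplane *crosses* a simplex if it meets its interior. We use the cutting theorem [8], [14] in the following form. There is a constant $C=C(d)$ such that, for every fixed $r\ge1$ and every multiset of $m$ hyperplanes in $R^d$, one can find a *$(1/r)$-cutting* in $O(m+1)$ operations. This is a cover of $R^d$ by at most $Cr^d$ closed, full-dimensional, possibly unbounded simplices, each crossed by at most $m/r$ members of the multiset. Each simplex is described by bounded-degree expressions in a bounded number of the hyperplanes.

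For a hyperplane $h_t$ and a point $w\notin h_t$, let $s_t(w)\in\{+,-\}$ denote the side on which $w$ lies. If $h_t$ does not cross a simplex $\Delta$, then $s_t$ is constant on $\Delta\setminus h_t$. We begin with a standard application of cuttings.

**Proposition 1.** *Fix $\delta>0$. Suppose we are given $m$ hyperplanes $h_t$, functions $F_t:\{+,-\}\to R$, and a finite set $W$ of points on none of the hyperplanes. In $O((m+1)^{d+\delta}+|W|\log(m+2))$ operations we can*

(i) *compute $\sum_tF_t(s_t(w))$ for every $w\in W$, and*

(ii) *partition $W$ into $O((m+1)^{d+\delta})$ classes, on each of which every $s_t$ is constant.*

*Proof.* Choose $r\ge2$ with $Cr^d\le r^{d+\delta}$. Take a $(1/r)$-cutting and assign each point of $W$ to one simplex containing it. For each simplex, sum the terms of the hyperplanes that do not cross it, and recurse on those that do, carrying the sum along. Stop when no hyperplane remains. The leaves give the classes and their sums.

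The depth is at most $1+\log_r(m+1)$. Level $j$ has at most $r^{j(d+\delta)}$ nodes, each with at most $m/r^j$ hyperplanes. Each point of $W$ is handled once per level. Summing over the levels gives both bounds. □

The next proposition is the source of the square root.

**Proposition 2.** *There is a constant $C_1=C_1(k,d)$ with the following property. For every fixed positive integer $r$, given $m\ge1$ hyperplanes in $R^d$, we can cover $(R^d)^k$ in $O(m)$ operations by at most $C_1r^{kd}$ products of simplices $\Delta_1\times\dots\times\Delta_k$. In each product, at most $k^2m/r^2$ of the hyperplanes cross two or more factors.*

*Proof.* We choose the factors in order. Suppose $\Delta_1,\dots,\Delta_{j-1}$ have been chosen, and each is crossed by at most $m/r$ hyperplanes. Form a multiset with one copy of every hyperplane and, for each $i<j$, another $r$ copies of every hyperplane crossing $\Delta_i$. It has at most $km$ members.

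Let $\Delta_j$ range over a $(1/(kr))$-cutting of this multiset. At most $m/r$ members cross $\Delta_j$. Hence at most $m/r$ hyperplanes cross $\Delta_j$, and for each $i<j$ at most $m/r^2$ cross both $\Delta_i$ and $\Delta_j$. The resulting products cover $(R^d)^k$, and there are at most $(C(kr)^d)^k$ of them. □

**Proposition 3.** *For fixed $k,d\ge2$, $\varepsilon>0$ and $\Phi$, optimal $k$-polyhedral separation in $R^d$ can be solved deterministically with $O(n^{kd/2+\varepsilon})$ arithmetic operations and comparisons. The same holds for $k$-polyhedral separability.*

*Proof.* After a perturbation and a positive scaling, each function of a classifier has the form
$$\pm\,(z_d+x_1z_1+\dots+x_{d-1}z_{d-1}-x_0).$$
We try all $2^k$ choices of signs and all $\varphi\in\Phi$. Each function is then described by a point $w=(x_0,\dots,x_{d-1})\in R^d$. The $t$th input point determines the hyperplane $h_t$ of those $w$ whose function vanishes there. Its contribution to the error is a known function $E_t(s_t(w_1),\dots,s_t(w_k))$.

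A *subproblem* consists of a set $T\subseteq\{1,\dots,n\}$, finite lists $W_1,\dots,W_k$ of points on none of the hyperplanes, and a number $u_i(w)$ for each $w\in W_i$. The task is to minimize
$$\sum_{i=1}^ku_i(w_i)+\sum_{t\in T}E_t(s_t(w_1),\dots,s_t(w_k))\tag{1}$$
over $W_1\times\dots\times W_k$. Put $\delta=\varepsilon/2$ and $m=|T|$. We maintain the bound $|W_i|=O((m+1)^{d+\delta})$.

Initially $T=\{1,\dots,n\}$, all $u_i$ are zero, and each list has one point from every open cell of the arrangement of $h_1,\dots,h_n$. This takes $O(n^d)$ operations [9].

If $T$ is empty, we choose the cheapest point of each list. Otherwise we apply Proposition 2 to the hyperplanes indexed by $T$, with a constant $r$ chosen below. For each product we take the following steps.

1. Replace $W_i$ by $W_i\cap\Delta_i$. Discard the product if a list becomes empty.
2. Let $T'$ index the hyperplanes that cross at least two factors. Assign each $t\in T\setminus T'$ to an index $i$ such that $h_t$ crosses no $\Delta_j$ with $j\ne i$. On this product $E_t$ depends only on $s_t(w_i)$. Use Proposition 1(i) to add all terms assigned to $i$ into $u_i$.
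3. Partition each list by Proposition 1(ii), using the hyperplanes indexed by $T'$. Keep one point of least $u_i$ in each class.
4. Solve the resulting subproblem, with index set $T'$, recursively.

We return the best solution found.

The products cover all candidates, and Step 2 preserves the value of (1). After that step, (1) depends on $w_i$ only through $u_i(w_i)$ and the signs $s_t(w_i)$ with $t\in T'$. Hence Step 3 preserves the minimum. It also restores the bound on the lists.

Put $c=kd/2+\varepsilon$ and $a=r^2/k^2$. Since $k\ge2$, the work at a subproblem, apart from recursive calls, is $O((m+1)^{d+2\delta})=O((m+1)^c)$. Choose $r$ so large that $a\ge2$ and
$$C_1r^{kd}=C_1k^{kd}a^{kd/2}\le a^c/2.$$
Level $j$ of the recursion then has at most $(a^c/2)^j$ subproblems, each with $m\le n/a^j$. Also $a^j\le an$ at every level that occurs. The total work is
$$\sum_j(a^c/2)^j\,O\big((1+n/a^j)^c\big)=O(n^c).\qquad\square$$

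The numbers used are counts, sums of weights, and bounded-degree expressions in a bounded number of coordinates. They have $O(L)$ bits, because the input points are distinct and hence $\log n=O(L)$. Thus $kd/2+\varepsilon$ is an exponent in the sense of Section 1.

## 3. Separation with Guarded Hyperplanes

We now prepare the lower bounds. As in [15], close pairs of oppositely labeled points will hold the hyperplanes in place. We hold them only in $2q$ coordinates, where $q$ will be 2 or 4, and leave the other $b=d-2q\ge1$ coefficients free. Constants in this section depend only on $k$, $d$ and $q$.

**Definition.** A *state* is a sequence $(w_1,\dots,w_k)$ of vectors in $R^b$. A *test* consists of a set $I\subseteq\{1,\dots,k\}$ with $1\le|I|\le q$, one vector $a\in Z^b$, and thresholds $\alpha_i$ for $i\in I$. A state *passes* the test if $w_i\cdot a>\alpha_i$ for all $i\in I$. Given a tolerance $\zeta>0$, the test is *clear* for the state if $|w_i\cdot a-\alpha_i|>\zeta$ for all $i\in I$.

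**Proposition 4.** *Let $N\ge2$ be an integer, and let $\Lambda$ and $1/\zeta$ be positive integers not exceeding $N$. Suppose we are given at most $N$ tests, repetitions allowed, with $\|a\|_1\le N$ and with thresholds in $\zeta Z\cap[-N,N]$. We can construct distinct integer points in $R^d$, consisting of one point per test and $O(1)$ groups of $\Lambda$ guards, each group labeled $P$ or $Q$, so that the following hold.*

(i) *Suppose the entries of a state lie in $[-N,N]$ and all tests are clear for it. Then some classifier using the conjunction is right on every guard, and accepts the point of a test exactly when the state passes it.*

(ii) *Suppose a classifier, with any boolean function, is right on at least one guard of each group. Then there is a state such that, for every test clear for that state, the classifier accepts its point exactly when the state passes it.*

*The coordinates have $O(\log N)$ bits, and the construction takes $(\log N)^{O(1)}$ time per point.*

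*Proof.* Write points as $(y,z)\in R^{2q}\times R^b$. In the first factor we use the classical dual of a cyclic polytope. Identify $y$ with a monic polynomial of degree $2q$, and let $f_i(y)$ be its value at $i$, for $i=1,\dots,k$. For $|I|\le q$, let $y_I$ be the polynomial
$$t^{2(q-|I|)}\prod_{i\in I}(t-i)^2.$$
Then $f_i(y_I)=0$ for $i\in I$, and $f_j(y_I)\ge1$ for $j\notin I$. In particular, no two of the affine functions $f_i$ are proportional.

For $i\in I$, interpolation gives a rational vector $\nu_{I,i}$ such that translation by it increases $f_i$ by 1 and does not change $f_j$ for $j\in I\setminus\{i\}$. Write $\nu_i=\nu_{\{i\},i}$.

For each $i$, choose a set $S_i$ of $(2q-1)k+1$ rational points in the hyperplane $f_i=0$. We require that every $2q$ of them be affinely independent, and that all other $f_j$ be positive on them. Such points exist near $y_{\{i\}}$. They have the following property for all sufficiently small $\theta$.

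(∗) *Suppose we have $k$ affine functions on $R^{2q}$, and within distance $\theta$ of each point of $\bigcup S_i$ one of them takes both signs. Then they can be numbered and multiplied by nonzero constants so that the coefficients of the $i$th differ from those of $f_i$ by $O(\theta)$, and the $i$th has a zero within $\theta$ of $S_i$.*

Indeed, for each $i$ one function $g$ serves at least $2q$ points of $S_i$. Normalize its coefficient vector to have length one. Then $|g|\le\theta$ at these points. The affine functions vanishing at all of them are the multiples of $f_i$, so $g=\lambda f_i+O(\theta)$, with $|\lambda|$ bounded away from zero. For small $\theta$ the same $g$ cannot have this form for two indices. This proves (∗).

Let $\eta_0,c_1,c_2$ be reciprocals of integers, chosen sufficiently small in this order, and put
$$\beta=\frac{\eta_0}{2N},\qquad\gamma=\frac{c_1}{N^2},\qquad\eta=c_2\gamma\zeta.$$
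Let $e_1,\dots,e_b$ be the unit vectors of $R^b$. Place a group of guards at each of the following locations.

1. For $p\in S_i$, use $(p+\eta\nu_i,0)$ with label $P$ and $(p-\eta\nu_i,0)$ with label $Q$.
2. For $p\in S_i$ and $h\le b$, use $(p+\eta_0\nu_i,\beta e_h)$ with label $P$ and $(p-\eta_0\nu_i,\beta e_h)$ with label $Q$.
3. For $|J|\le q$, use $(y_J-\eta_0\sum_{i\in J}\nu_{J,i},\,0)$, with label $P$ if $J$ is empty and $Q$ otherwise.

The point of a test is
$$\Big(y_I-\gamma\sum_{i\in I}\alpha_i\nu_{I,i},\ \gamma a\Big).$$
Make all points distinct by moving them in the $y$-coordinates only, by at most a sufficiently small constant multiple of $\eta$. This can be done with a common denominator $N^{O(1)}$, and a final scaling makes the points integral. We argue before that scaling.

To prove (i), take $g_i(y,z)=f_i(y)+w_i\cdot z$. Since $|w_i\cdot\beta e_h|\le\eta_0/2$, the conjunction is right on all guards. At the point of a test,
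$$g_i=\gamma(w_i\cdot a-\alpha_i)+O(\eta)\quad(i\in I),\qquad g_j\ge1-O(\gamma N^2)\quad(j\notin I).\tag{2}$$
By the choice of $c_1$ and $c_2$, every $g_j$ with $j\notin I$ is positive. If the test is clear, $g_i$ has the sign of $w_i\cdot a-\alpha_i$ for $i\in I$. This gives (i).

To prove (ii), observe that an accepted point and a rejected point must give opposite signs to some function of the classifier. The guards of the first kind therefore let us apply (∗) in the layer $z=0$. After renumbering, rescaling, and changing $\varphi$ accordingly, we have
$$g_i(y,z)=f_i(y)+\tilde f_i(y)+w_i\cdot z,$$
where $\tilde f_i$ has coefficients $O(\eta)$. This defines the state.

Next apply (∗) in the layer $z=\beta e_h$. Every $g_i$ has a zero in this layer with $y=O(1)$, so $|w_{ih}|=O(1/\beta)=O(N)$. Hence (2) holds again.

Finally, at a guard of the third kind, $g_i$ is negative exactly for $i\in J$. Thus $\varphi$ accepts when all signs are positive, and rejects when between 1 and $q$ signs are negative. Together with (2), this gives (ii). □

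## 4. Separation with Minimum Error

A test applies the same vector $a$ to all its hyperplanes. The following encoding lets one short vector read any two variables of a clique instance. Fix positive integers $\ell,b,\mu$, and put
$$K=\ell b\mu,\qquad M=(2B)^\mu,\qquad D=4BM,\qquad\zeta=\frac1{32B}.$$
Index the variables $x_u$ by triples $u=(i,h,s)$ with $i\le\ell$, $h\le b$ and $s\le\mu$. We call $i$ the *owner* of $u$. Constants may now depend on $\mu$, and $B$ is assumed sufficiently large.

**Proposition 5.** *There is a surjection from sequences $X_1,\dots,X_\ell\in\{0,\dots,M-1\}^b$ to assignments $(x_u)\in\{0,\dots,B-1\}^K$ with the following property. For any two indices $u,v$, with owners $i,j$, there is a nonnegative integer vector $a$ with $\|a\|_1\le4B$ such that $x_u$ is a function of $X_i\cdot a$ and $x_v$ is a function of $X_j\cdot a$.*

*Proof.* Choose $b\mu$ distinct primes $p_{hs}$ between $B$ and $2B$, and put
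$$x_{(i,h,s)}=(X_{ih}\bmod p_{hs})\bmod B.$$
Since $\prod_sp_{hs}\le M$, the Chinese remainder theorem shows that this map is onto.

Let $u=(i,h,s)$ and $v=(j,h',s')$. If $h=h'$, take $a=e_h$. Otherwise take
$$a=p_{h's'}\,e_h+p_{hs}\,e_{h'}.$$
Then $X_i\cdot a\equiv p_{h's'}X_{ih}\pmod{p_{hs}}$, which determines $x_u$. In the same way, $X_j\cdot a$ modulo $p_{h's'}$ determines $x_v$. □

We can therefore write
$$\kappa_{uv}(x_u,x_v)=F_{uv}(X_i\cdot a,\ X_j\cdot a),$$
where the *table* $F_{uv}:\{0,\dots,D-1\}^2\to\{0,\dots,U\}$ is computed by the decoding just described. A table has $O(B^{2\mu+2})$ entries.

Rounding does not disturb these readings. If the entries of $w_i$ are within $3\zeta$ of those of $X_i$, then
$$|w_i\cdot a-X_i\cdot a|\le12B\zeta=\tfrac38<\tfrac12-\zeta.\tag{3}$$

**Proposition 6.** *Let $k\ge2$ and $d\ge5$, and let $\Phi$ contain the conjunction. Every exponent of optimal $k$-polyhedral separation in $R^d$ is at least $\rho k(d-4)/2$. Every exponent of the problem with unit weights is at least $\rho_1k(d-4)/2$.*

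*Proof.* Take $q=2$, $b=d-4$ and $\ell=k$, and consider an instance of minimum-weight $K$-clique with $U\ge1$. We give each test a label and a weight, which its point inherits. There are two kinds of tests.

*Integrality tests.* Put $V=3K^2DU$. For every $i,h$ and $s\in\{0,\dots,M-1\}$, use the test $w_{ih}>s-2\zeta$ with label $P$ and the test $w_{ih}>s+2\zeta$ with label $Q$. Each has weight $V$.

*Table tests.* Consider a table $F=F_{uv}$ with vector $a$ and owners $i\ne j$. Extend $F$ by zero when an argument is $-1$. For $0\le s,t<D$, attach to the test
$$w_i\cdot a>s-\tfrac12,\qquad w_j\cdot a>t-\tfrac12$$
the number
$$\lambda=F(s,t)-F(s-1,t)-F(s,t-1)+F(s-1,t-1).$$
If $i=j$, use instead the tests $w_i\cdot a>s-\frac12$, with $\lambda=F(s,s)-F(s-1,s-1)$. A test has weight $|\lambda|$. Its label is $Q$ if $\lambda>0$ and $P$ if $\lambda<0$, and it is omitted if $\lambda=0$.

Let $V_0$ be the total weight of the table tests labeled $P$. The error of a classifier on the table points equals $V_0$ plus the sum of $\lambda$ over the accepted table points. For any state and any one table, the sum of $\lambda$ over the passed tests telescopes to an entry of the table or to zero. It is therefore nonnegative. For a state $(X_i)$ as in Proposition 5, it equals $\kappa_{uv}(x_u,x_v)$.

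Apply Proposition 4 with $\Lambda=1$ and a suitable $N=B^{O(1)}$, $N\ge M$. Give each guard a weight greater than the total weight of all tests. Let $\kappa^*$ be the minimum clique weight, and put $V_1=V_0+kb(M-1)V$. We claim that the minimum error is
$$V_1+\kappa^*.\tag{4}$$

First let the state $(X_i)$ encode an optimal clique. All tests are clear. For each coordinate, the pair of integrality tests with $s=X_{ih}$ costs nothing, and each of the other $M-1$ pairs costs $V$. Proposition 4(i) gives a convex classifier with error (4).

Conversely, an optimal classifier is right on all guards. Let $(w_i)$ be the state given by Proposition 4(ii). If $|w_{ih}-s|>3\zeta$, both integrality tests for $s$ are clear, and exactly one is an error. Thus each coordinate costs at least $(M-1)V$. It costs $MV$ unless it lies within $3\zeta$ of an integer in $\{0,\dots,M-1\}$.

Suppose some coordinate is not that close. In each table, the tests that are not clear lie in one row and one column. There are at most $2D$ of them, each with $|\lambda|\le2U$. Since there are fewer than $K^2/2$ tables, the error is at least
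$$V_1+V-2K^2DU=V_1+K^2DU>V_1+\kappa^*.$$
This contradicts optimality.

Hence the state rounds to an integer state $(X_i)$. By (3), all table tests are clear and have the same outcomes as for $(X_i)$. The error is then at least $V_1$ plus the weight of the encoded clique. This proves (4).

The instance has $O(B^{2\mu+2})$ points, and its numbers have $O(\log BU)$ bits. An exponent $c$ therefore solves minimum-weight $K$-clique in time $B^{c(2\mu+2)}(\log BU)^{O(1)}$. It follows that
$$c(2\mu+2)\ge\rho K=\rho k(d-4)\mu.$$
Letting $\mu$ grow proves the first assertion.

For the second, take $U=1$. The total weight of the tests is $O(D^2+MD)=O(B^{2\mu+2})$. Repeat each test as many times as its weight, let $\Lambda$ exceed the resulting number of tests by one, and give every point weight 1. An optimal classifier is right on some guard of each group. The argument above used only the outcomes of clear tests and the total weight of the others, so it applies unchanged and yields the bound with $\rho_1$. □

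## 5. Separation with No Error

Without errors we cannot subtract one test from another, so we need a different way to isolate an entry of a table. We store each vector twice, with opposite signs. A similar doubling turns boxes into orthants in [4].

**Proposition 7.** *Let $k\ge2$ and $d\ge9$, and let $\Phi$ contain the conjunction. Every exponent of $k$-polyhedral separability in $R^d$ is at least $\rho_1\lfloor k/2\rfloor(d-8)/2$. Under the exponential time hypothesis this is at least $c_0kd$, for an absolute constant $c_0>0$.*

*Proof.* Take $q=4$, $b=d-8$, $\ell=\lfloor k/2\rfloor$ and $\mu\ge2$, and write $i'=i+\ell$. Consider a clique instance with $U=1$.

For $i\le\ell$ and $h\le b$, write $w=w_{ih}$ and $w'=w_{i'h}$. Use the two tests $w>-\frac12$ and $-w>-M+\frac12$ with label $P$. For $s=-1,\dots,M-1$, use the following two tests with label $Q$:
$$w>s+2\zeta,\qquad w'>-s-1+2\zeta;\tag{5}$$
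$$-w>-s-1+2\zeta,\qquad-w'>s+2\zeta.\tag{6}$$
For each table with vector $a$ and owners $i\ne j$, and each entry $F_{uv}(s,t)=1$, use the test
$$w_i\cdot a>s-\tfrac12,\quad w_{i'}\cdot a>-s-\tfrac12,\quad w_j\cdot a>t-\tfrac12,\quad w_{j'}\cdot a>-t-\tfrac12\tag{7}$$
with label $Q$. If $i=j$, use the first two inequalities of (7) for each $s$ with $F_{uv}(s,s)=1$. Apply Proposition 4 with $\Lambda=1$ and a suitable $N=B^{O(1)}$, $N\ge M$.

Suppose $(X_i)$ encodes a clique of weight zero. Put $w_i=X_i$ and $w_{i'}=-X_i$, and put $w_k=0$ if $k$ is odd. All tests are clear, and those labeled $P$ are passed. Passing (5) or (6) would require an integer strictly between $s$ and $s+1$. Passing (7) would require $X_i\cdot a=s$ and $X_j\cdot a=t$, and hence a nonzero weight. By Proposition 4(i), the points are separable by a convex polyhedron.

Conversely, suppose the points are separable, and take the state given by Proposition 4(ii). The tests labeled $P$ give
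$$-\tfrac12-\zeta\le w\le M-\tfrac12+\zeta.$$
No test labeled $Q$ can have all its inequalities satisfied with margin greater than $\zeta$. Thus (5) and (6) give
$$w>s+3\zeta\ \Longrightarrow\ w'\le-s-1+3\zeta,$$
$$w<s+1-3\zeta\ \Longrightarrow\ w'\ge-s-3\zeta.$$
For the same $s$, the two conclusions are incompatible. Hence $w$ is within $3\zeta$ of an integer $X_{ih}\in\{0,\dots,M-1\}$. The first implication with $s=X_{ih}-1$ and the second with $s=X_{ih}$ then show that $w'$ is within $3\zeta$ of $-X_{ih}$.

If the assignment encoded by $(X_i)$ had a nonzero weight, then by (3) the corresponding test (7) would be clear and passed. Its point would be an accepted point of $Q$, which is impossible. So the assignment is a clique of weight zero.

There are $O(B^{2\mu+2})$ points, with coordinates of $O(\log B)$ bits. Every exponent $c$ therefore satisfies
$$c(2\mu+2)\ge\rho_1\lfloor k/2\rfloor(d-8)\mu,$$
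and we let $\mu$ grow. The last assertion follows from $\lfloor k/2\rfloor(d-8)\ge kd/27$. □
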